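\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\dprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{The Optimal Variance Bound for Sampling by Random Geodesics in Positive Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
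We study the average of a function along a random geodesic of length $T$ in a closed connected manifold of dimension $n\geq 2$ with $\ric\geq n-1$. We prove that its variance is at most $\max\{2(n-1)/(3n),\,4\sin^2(T/2)/T^2\}$ times the variance of the function, and that this constant is optimal in this class of manifolds for every $n$ and $T$. Consequently, a random geodesic of length at least $\sqrt6$ estimates the measure of any set of half the volume up to a fixed error, with probability bounded away from zero. Grupel proved such a statement for great circles on the sphere, and asked whether positive Ricci curvature suffices. For great circles we also improve his constant, through an optimal dimension free bound on the mean deviation, and we find the worst order of the variance for small sets.
\end{abstract}

\section{Introduction}

How well does the time that a single random geodesic spends in a set approximate the volume of that set? We are interested in answers that do not deteriorate with the dimension, and in the geometric assumptions that they require.

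Throughout the paper $M$ is a closed connected Riemannian manifold of dimension $n\geq2$, and $\mu$ is its volume measure, normalized to be a probability measure. A \textit{random geodesic} $\gamma$ starts at a point with distribution $\mu$ and moves with unit speed in a uniformly chosen direction. For a measurable set $A\subseteq M$ of positive measure and a length $T>0$ we consider the random variable
\[X=\frac{1}{T\mu(A)}\int_0^T1_A(\gamma(t))\,dt.\]
Its mean is one. When $\mu(A)=1/2$ we always have $|X-1|\leq1$, and equality means that the geodesic spends all of its time on one side of the partition.

On the unit sphere $S^n$ with $T=2\pi$, the curve $\gamma$ is a random great circle. For this case Grupel \cite[Theorem 1.1]{grupel} proved that every set of measure $1/2$ satisfies
\begin{equation}\label{eq:grupel}
\bP\left(|X-1|\geq2^{-1/3}\right)\leq2^{-1/3}.
\end{equation}
Sections by random subspaces of high dimension had been studied earlier by Raz \cite{raz}, Milman and Wagner \cite{mw}, and Klartag and Regev \cite{kr}. Grupel also showed that nothing like \eqref{eq:grupel} holds for random chords of high dimensional convex bodies, and he asked whether an analogue of \eqref{eq:grupel} follows from positive Ricci curvature \cite[Question 1.3]{grupel}. His proof diagonalizes the Radon transform by spherical harmonics, so it depends on the symmetry of the sphere.

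We answer this question positively. The curvature is normalized to be at least that of $S^n$. A geodesic of length $2\pi$, or even a shorter one, is then enough in every dimension.

\begin{theorem}\label{thm:sets}
Assume that $\ric\geq n-1$. Let $A\subseteq M$ be measurable with $\mu(A)=1/2$, and let $T\geq\sqrt6$. Then
\[\bP\left(|X-1|\geq(2/3)^{1/3}\right)\leq(2/3)^{1/3}.\]
\end{theorem}

This is a consequence of our main theorem, which gives the best constant in the underlying variance inequality for every dimension and every length.

\begin{theorem}\label{thm:main}
For $n\geq2$ and $T>0$ let
\[C(n,T)=\max\left\{\frac{2(n-1)}{3n},\ \left(\frac{\sin(T/2)}{T/2}\right)^2\right\}.\]
\begin{enumerate}
\item[(a)] If $\ric\geq n-1$, then for every $f\in L^2(\mu)$,
\[\var\left(\frac1T\int_0^Tf(\gamma(t))\,dt\right)\leq C(n,T)\var_\mu(f).\]
\item[(b)] For every $n$ and $T$, no smaller constant is valid for all such $M$ and $f$.
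\item[(c)] If $C(n,T)>2(n-1)/(3n)$, then the unit sphere is the only such $M$, up to isometry, on which the constant cannot be lowered.
\end{enumerate}
\end{theorem}

Thus there are two regimes. For short geodesics the sphere is the worst manifold, and as $T\to0$ part (a) becomes the Lichnerowicz bound $\lambda_1\geq n$ on the first positive eigenvalue of $-\Delta$. Beyond a critical length, which is at most $2\sqrt3$, the worst case no longer depends on $T$, and it is approached by very flat ellipsoids. For comparison, the constant for great circles on $S^n$ is $(n-1)/(2n)$ \cite{grupel}. Passing from the sphere to all manifolds with $\ric\geq n-1$ therefore costs exactly a factor of $4/3$ when $T=2\pi$.

The closest results on general manifolds concern sampling algorithms. Mangoubi and Smith \cite{ms} proved dimension free mixing of the geodesic walk under positive upper and lower bounds on the sectional curvature. Eberle and L\"orler \cite{el}, extending the work of Cao, Lu and Wang \cite{clw}, proved a space-time divergence lemma under a lower Ricci bound and a Poincar\'e inequality. They deduced $L^2$ convergence rates for the geodesic flow with randomly refreshed velocity, which are optimal up to a constant factor. The existence of some dimension free constant smaller than one in part (a) is in the spirit of these works. Our contribution is its exact value. We borrow from this literature (see also \cite{dms}) the idea of testing against the solution of a Poisson equation, whose Hessian is controlled by Bochner's formula.

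In Section \ref{sec:radon} we use this idea to bound the resolvent of the geodesic flow. In Section \ref{sec:ricci} we run the same argument a second time, now applying the resolvent bound to the solution of the Poisson equation. Together with a trigonometric inequality, this second step gives the exact constant for all lengths. Parts (b) and (c) are proved in Section \ref{sec:extremal}.

The constant in Theorem \ref{thm:sets} is larger than the one in \eqref{eq:grupel}. On the sphere itself \eqref{eq:grupel} can be improved, and so can the bound $\var X\leq\frac12(1/\mu(A)-1)$ of \cite{grupel} when $A$ is small.

\begin{theorem}\label{thm:sphere}
Let $M=S^n$ and $T=2\pi$, and let $A$ be a measurable set with $\mu(A)=a\in(0,1)$.
\begin{enumerate}
\item[(a)] If $a=1/2$ then $\bE|X-1|\leq1/2$, and no smaller bound holds in all dimensions. In particular,
\[\bP\left(|X-1|\geq2^{-1/2}\right)\leq2^{-1/2}.\]
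\item[(b)] For every $a$,
\[\bE X^2\leq\frac{2}{a\sqrt{\pi\log(1/a)}}.\]
The numerator cannot be replaced by an absolute constant smaller than one.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section \ref{sec:sphere} and part (b) in Section \ref{sec:small}. There we also show that the logarithmic gain in (b) does not follow from positive Ricci curvature.

The optimality in Theorem \ref{thm:main} refers to general functions, and we do not claim that the tail constants $(2/3)^{1/3}$ and $2^{-1/2}$ are optimal. For $n\leq4$ we have $C(n,2\pi)\leq1/2$, so in these dimensions \eqref{eq:grupel} holds unchanged whenever $\ric\geq n-1$.

\begin{question}
Does \eqref{eq:grupel} hold for $T=2\pi$ and all sets of measure $1/2$ when $\ric\geq n-1$ and $n\geq5$?
\end{question}

\section{The Radon Transform along Geodesics}\label{sec:radon}

In this section we express geodesic averages through the generator of the geodesic flow, and derive the spectral information that the curvature provides. Let $SM$ be the unit tangent bundle, and let $m$ be the Liouville probability measure, which is the law of $(\gamma(0),\gamma'(0))$. We view $L^2(\mu)$ as the subspace of $L^2(m)$ consisting of functions that do not depend on the direction. Norms and inner products of functions are taken in $L^2(m)$.

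\begin{defi}
For $T>0$, the transform $R_T:L^2(\mu)\to L^2(m)$ is given by
\[R_Tf(x,v)=\frac1T\int_0^Tf(\exp_x(tv))\,dt.\]
\end{defi}

The geodesic flow preserves $m$, so $R_Tf$ and $f$ have the same mean. By Stone's theorem the flow acts on $L^2(m)$ as $e^{tD}$, where $D$ is skew-adjoint. We set
\[H=-D^2,\qquad L=-\frac1n\Delta.\]
The operator $H$ is self-adjoint and nonnegative. Its domain contains every $u\in C^\infty(M)$, and
\[Hu(x,v)=-\nabla^2u(x)(v,v).\]
Let $s(z)=(\sin^2\sqrt z)/z$, with $s(0)=1$. Since $|T^{-1}\int_0^Te^{it\omega}dt|^2=s(T^2\omega^2/4)$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
\norm{R_Tf}^2=\dprod{f}{s(T^2H/4)f}.
\end{equation}

The operator $H$ does not preserve $L^2(\mu)$, so we cannot treat the eigenfunctions of $L$ one at a time. The curvature enters through the following estimate. Denote
\[b_n=\frac{2(n-1)}{n+2},\qquad\text{so that}\qquad 1+b_n=\frac{3n}{n+2},\qquad\frac{b_n}{1+b_n}=\frac{2(n-1)}{3n}.\]

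\begin{prop}\label{prop:bochner}
Let $u\in C^\infty(M)$. The orthogonal projection of $Hu$ onto $L^2(\mu)$ is $Lu$. If $\ric\geq(n-1)K$ with $K\geq0$, then for every $b\geq b_n$,
\begin{equation}\label{eq:bochner}
\norm{Hu}^2+bK\dprod{u}{Hu}\leq(1+b)\norm{Lu}^2.
\end{equation}
\end{prop}

\begin{proof}
For a symmetric $n\times n$ matrix $B$ and a uniform unit vector $v$ we have
\[\bE\dprod{Bv}{v}=\frac{\tr B}{n},\qquad\bE\dprod{Bv}{v}^2=\frac{(\tr B)^2+2\tr(B^2)}{n(n+2)}.\]
The first identity proves the first claim. In particular, $\dprod{u}{Hu}=\dprod{u}{Lu}=n^{-1}\int|\nabla u|^2d\mu$. By Bochner's formula,
\[\int|\nabla^2u|^2d\mu=\int\left((\Delta u)^2-\ric(\nabla u,\nabla u)\right)d\mu\leq n^2\norm{Lu}^2-n(n-1)K\dprod{u}{Hu}.\]
The second identity now gives
\[\norm{Hu}^2\leq\frac{3n\norm{Lu}^2-2(n-1)K\dprod{u}{Hu}}{n+2}=\norm{Lu}^2+b_n\left(\norm{Lu}^2-K\dprod{u}{Hu}\right).\]
Since $\norm{Hu}\geq\norm{Lu}$, the expression in the parentheses is nonnegative. Hence we may replace $b_n$ by $b$, which proves \eqref{eq:bochner}.
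\end{proof}

The next proposition turns inequalities of this form into bounds on functions of $H$.

\begin{prop}\label{prop:duality}
Let $b\geq0$, and let $w:[0,\infty)\to[0,\infty)$ be bounded and continuous with $w(0)>0$. Define $F(y)=w(y)/(y+w(y))$. Assume that
\[\norm{Hu}^2+\dprod{u}{Hw(H)u}\leq(1+b)\norm{Lu}^2\]
for every $u\in C^\infty(M)$ of mean zero. Then every $f\in L^2(\mu)$ of mean zero satisfies
\[\dprod{f}{F(H)f}\leq\frac{b}{1+b}\norm{f}^2.\]
\end{prop}

\begin{proof}
Since $F(H)$ is bounded, we may assume that $f$ is smooth and nonzero. Let $u$ be the smooth solution of $Lu=f$ with mean zero. By Proposition \ref{prop:bochner}, $\dprod{f}{Hu}=\norm f^2$. For all $y\geq0$ we have
\[y=\sqrt{1-F(y)}\cdot\sqrt{y^2+yw(y)}.\]
By the spectral theorem and the Cauchy--Schwarz inequality,
\begin{align*}
\norm f^4=\dprod{f}{Hu}^2&\leq\dprod{f}{(1-F(H))f}\left(\norm{Hu}^2+\dprod{u}{Hw(H)u}\right)\\
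&\leq\left(\norm f^2-\dprod{f}{F(H)f}\right)(1+b)\norm f^2.
\end{align*}
Dividing by $(1+b)\norm f^2$ gives the claim.
\end{proof}

A constant function $w$ yields the resolvent bound.

\begin{cor}\label{cor:resolvent}
Assume that $\ric\geq(n-1)K$ with $K>0$, and let $b\geq b_n$. Then every $f\in L^2(\mu)$ of mean zero satisfies
\[\dprod{f}{\frac{H-K}{H+bK}f}\geq0.\]
\end{cor}

\begin{proof}
By \eqref{eq:bochner}, Proposition \ref{prop:duality} applies to $w\equiv bK$. For this choice,
\[\frac{y-K}{y+bK}=1-\frac{1+b}{b}F(y).\qedhere\]
\end{proof}

\section{Random Geodesics in Positive Ricci Curvature}\label{sec:ricci}

In this section we prove Theorem \ref{thm:main}(a) and deduce Theorem \ref{thm:sets}. In order to apply Proposition \ref{prop:duality} to \eqref{eq:spectral}, we write
\[s(z)=\frac{\varphi(z)}{z+\varphi(z)},\qquad\text{where}\qquad\varphi(z)=\frac{z\sin^2\sqrt z}{z-\sin^2\sqrt z},\quad\varphi(0)=3.\]
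The function $\varphi$ is continuous and nonnegative on $[0,\infty)$. We begin with a few properties of its reciprocal,
\[\psi(z)=\frac1{\varphi(z)}=\frac1{\sin^2\sqrt z}-\frac1z.\]

\begin{prop}\label{prop:psi}
The function $\psi$ is increasing and convex on $[0,\pi^2)$, and $\varphi\leq3$ on $[0,\infty)$. For $0\leq z\leq3$ we have $\psi(z)<0.7$ and $z\psi'(z)<\psi(z)$.
\end{prop}

\begin{proof}
The expansion $\sin^{-2}x=\sum_{k\in\mathbb Z}(x-k\pi)^{-2}$ gives
\[\psi(z)=2\sum_{j\geq0}(2j+1)\frac{\zeta(2j+2)}{\pi^{2j+2}}z^j,\qquad0\leq z<\pi^2.\]
The coefficients are positive, so $\psi$ is increasing and convex on this interval, and $\varphi\leq\varphi(0)=3$ there. For $z\geq\pi^2$ we have $\varphi(z)\leq z/(z-1)<3$.

By convexity, $\psi(z)-z\psi'(z)$ is decreasing on $[0,3]$. Hence it is enough to check the last two inequalities at $z=3$. Let $\tau=-\cot\sqrt3=\tan(\sqrt3-\pi/2)$. Since $0<\sqrt3-\pi/2<0.162$, we have $0<\tau<1/6$. Therefore,
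\[\psi(3)=\frac23+\tau^2\in\left(\frac23,\,0.7\right),\qquad3\psi'(3)=\frac13+\sqrt3\,\tau(1+\tau^2)<\frac13+\frac{37\sqrt3}{216}<\frac23.\qedhere\]
\end{proof}

Next we bound $z\varphi(z)$ by a linear function minus a multiple of the rational function in Corollary \ref{cor:resolvent}. The bound is an equality at $z_0$, which is why nothing will be lost on the sphere.

\begin{prop}\label{prop:trig}
Let $0<z_0\leq3$ and $\varphi_0=\varphi(z_0)$. There exists $c\geq0$ such that
\[z\varphi(z)\leq z\varphi_0-c\,\frac{z-z_0}{z+\varphi_0},\qquad\forall z\geq0.\]
\end{prop}

\begin{proof}
Let $\ell(z)=\psi(z_0)+\psi'(z_0)(z-z_0)$ be the tangent line of $\psi$ at $z_0$. By Proposition \ref{prop:psi}, both its slope and $\ell(0)$ are positive. Hence $z/\ell(z)$ is increasing on $[0,\infty)$, and so is
\[W(z)=\varphi_0\psi'(z_0)\frac{z(z+\varphi_0)}{\ell(z)}.\]
We choose $c=W(z_0)$. Since $z_0\psi'(z_0)<\psi(z_0)=\ell(z_0)$, we have
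\begin{equation}\label{eq:c}
0\leq c\leq\varphi_0(z_0+\varphi_0).
\end{equation}
We need to show that
\begin{equation}\label{eq:goal}
z(z+\varphi_0)\left(\varphi_0-\varphi(z)\right)\geq c(z-z_0).
\end{equation}

Assume first that $z\leq\pi^2$. By the convexity of $\psi$, and since $\varphi(\pi^2)=0$, we have $\varphi(z)\leq1/\ell(z)$. So the left hand side of \eqref{eq:goal} is at least
\[z(z+\varphi_0)\left(\varphi_0-\frac1{\ell(z)}\right)=W(z)(z-z_0)\geq W(z_0)(z-z_0).\]

Assume now that $z>\pi^2$. We claim that
\begin{equation}\label{eq:far}
\varphi(z)\leq\frac{z\varphi_0}{z+z_0+\varphi_0}.
\end{equation}
This is clear when $\sin\sqrt z=0$. Otherwise, after taking reciprocals it becomes
\[\frac1{\sin^2\sqrt z}\geq\psi(z_0)+\frac{z_0\psi(z_0)+2}{z}.\]
By Proposition \ref{prop:psi} the right hand side is at most $0.7+4.1/z$. For $z\geq14$ this is less than $1$. For $\pi^2<z\leq14$ it is less than $2$, while $\sin^2\sqrt z\leq(\sqrt{14}-\pi)^2<1/2$. This proves \eqref{eq:far}. Combining it with \eqref{eq:c}, we get
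\[\varphi_0-\varphi(z)\geq\frac{\varphi_0(z_0+\varphi_0)}{z+z_0+\varphi_0}\geq\frac{c}{z+z_0+\varphi_0}.\]
Since $z(z+\varphi_0)\geq(z-z_0)(z+z_0+\varphi_0)$, inequality \eqref{eq:goal} follows.
\end{proof}

We can now prove the variance bound.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The function $s$ is strictly decreasing on $[0,3]$, and $s(z)\leq1/3\leq2(n-1)/(3n)$ for $z\geq3$. Hence there is a unique $z_n\in(0,3]$ with $s(z_n)=2(n-1)/(3n)$, and the number $z_0=\min\{T^2/4,z_n\}$ satisfies $s(z_0)=C(n,T)$. Define
\[K=\frac{4z_0}{T^2},\qquad b=\frac{\varphi(z_0)}{z_0},\qquad w(y)=\frac4{T^2}\,\varphi\left(\frac{T^2y}4\right).\]
We have $0<K\leq1$, so $\ric\geq(n-1)K$. We also have
\[\frac b{1+b}=s(z_0)=C(n,T)\geq\frac{b_n}{1+b_n},\]
so $b\geq b_n$. Substituting $z=T^2y/4$ in Proposition \ref{prop:trig}, and using $bK=4\varphi(z_0)/T^2$, we obtain
\[yw(y)\leq bKy-\frac{16c}{T^4}\cdot\frac{y-K}{y+bK},\qquad\forall y\geq0.\]
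Let $u\in C^\infty(M)$ have mean zero. We integrate this inequality against the spectral measure of $u$, and apply Corollary \ref{cor:resolvent} to $u$. This gives
\begin{equation}\label{eq:second}
\dprod{u}{Hw(H)u}\leq bK\dprod{u}{Hu}.
\end{equation}
By \eqref{eq:second} and \eqref{eq:bochner}, the assumption of Proposition \ref{prop:duality} holds. The corresponding function is $F(y)=s(T^2y/4)$. Hence, by \eqref{eq:spectral}, every $f$ of mean zero satisfies
\[\norm{R_Tf}^2\leq\frac b{1+b}\norm f^2=C(n,T)\norm f^2.\]
The general case follows by subtracting the mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
Applying Theorem \ref{thm:main}(a) to $1_A/\mu(A)$ we get, for any set of positive measure,
\begin{equation}\label{eq:varX}
\var X\leq C(n,T)\left(\frac1{\mu(A)}-1\right).
\end{equation}
If $T\geq\sqrt6$ then $s(T^2/4)\leq4/T^2\leq2/3$, and so $C(n,T)\leq2/3$. For $\mu(A)=1/2$, Chebyshev's inequality gives $\bP(|X-1|\geq t)\leq2/(3t^2)$. We take $t=(2/3)^{1/3}$.
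\end{proof}

\begin{remark}
Suppose only that $\ric\geq0$. We have $w\leq12/T^2$ and $\dprod{u}{Hu}\leq(n/\lambda_1)\norm{Lu}^2$. Hence Propositions \ref{prop:bochner} and \ref{prop:duality} give the variance bound with the constant $b/(1+b)$, where $b=b_n+12n/(\lambda_1T^2)$. This constant tends to $2(n-1)/(3n)$ as $T\to\infty$.
\end{remark}

\section{Extremal Manifolds}\label{sec:extremal}

Here we complete the proof of Theorem \ref{thm:main}. The obstruction for long geodesics is a conserved quantity that is strongly correlated with the position. We use the angular momentum on a flat ellipsoid of revolution.

\begin{prop}\label{prop:ellipsoid}
Let $n\geq2$ and $\delta>0$. There exist an $n$-dimensional manifold $M$ with $\ric\geq n-1$ and a nonconstant $f\in C^\infty(M)$ such that
\[\var(R_Tf)\geq\left(\frac{2(n-1)}{3n}-\delta\right)\var(f),\qquad\forall T>0.\]
\end{prop}

\begin{proof}
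For $0<\varepsilon\leq1$ let
\[M_\varepsilon=\left\{(x,x_{n+1})\in\bR^n\times\bR;\;|x|^2+x_{n+1}^2/\varepsilon^2=1\right\}.\]
This ellipsoid has positive curvature, so a small enough multiple of its metric satisfies $\ric\geq n-1$. Scaling only changes the time parameter of the flow. Since the statement concerns all $T$, it is enough to prove the inequality on $M_\varepsilon$ itself.

Let $f=|x|^2$. For a unit tangent vector $v$ define
\[J=\sum_{1\leq i<j\leq n}(x_iv_j-x_jv_i)^2.\]
Rotations of $\bR^n$ are isometries of $M_\varepsilon$, so each $x_iv_j-x_jv_i$ is constant along geodesics. Hence $\cov(R_Tf,J)=\cov(f,J)$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cov}
\frac{\var(R_Tf)}{\var(f)}\geq\frac{\cov(f,J)^2}{\var(f)\var(J)}.
\end{equation}
For $x\neq0$ we have $J=fV$, where $V$ is the squared length of the component of $v$ tangent to the $(n-1)$-dimensional orbit of the rotations. Under $m$, the variable $V$ is independent of the position, and it has the law of $1-\theta_1^2$ for a uniform $\theta\in S^{n-1}$. Thus
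\[\bE V=\frac{n-1}n,\qquad\bE V^2=\frac{n^2-1}{n(n+2)},\qquad\cov(f,J)=\frac{n-1}n\var(f).\]
The density of $x$ on the unit ball of $\bR^n$ is proportional to $\left(1+\varepsilon^2|x|^2/(1-|x|^2)\right)^{1/2}$, which is at most the integrable function $(1-|x|^2)^{-1/2}$. So the law of $x$ tends to the uniform measure on the ball as $\varepsilon\to0$. Hence $\bE f\to n/(n+2)$ and $\bE f^2\to n/(n+4)$, and we obtain
\begin{align*}
\var(f)&\to\frac{4n}{(n+2)^2(n+4)},\\
\var(J)&\to\frac{n^2-1}{(n+2)(n+4)}-\frac{(n-1)^2}{(n+2)^2}=\frac{6(n-1)}{(n+2)^2(n+4)}.
\end{align*}
The right hand side of \eqref{eq:cov} therefore tends to
\[\left(\frac{n-1}n\right)^2\frac{4n}{6(n-1)}=\frac{2(n-1)}{3n}.\qedhere\]
\end{proof}

For the rigidity statement we use the Lichnerowicz--Obata theorem \cite{obata}: if $\ric\geq n-1$ then $\lambda_1\geq n$, with equality only when $M$ is isometric to the unit sphere.

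\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
A linear function $f$ on $S^n$ has mean zero and satisfies $Hf=f$, since $\gamma''=-\gamma$. By \eqref{eq:spectral},
\[\var(R_Tf)=\left(\frac{\sin(T/2)}{T/2}\right)^2\var(f).\]
Together with Proposition \ref{prop:ellipsoid}, this proves (b). It also shows that in the range of (c) the constant is attained on the sphere.

In this range the proof of (a) has $K=1$ and $b>b_n$. If $M$ is not isometric to the unit sphere, then $\lambda_1>n$, and so
\[b'=b_n+(b-b_n)\frac n{\lambda_1}<b.\]
We use \eqref{eq:second}, then \eqref{eq:bochner} with the parameter $b_n$, and finally $\dprod{u}{Lu}\leq(n/\lambda_1)\norm{Lu}^2$. For smooth $u$ of mean zero this gives
\[\norm{Hu}^2+\dprod{u}{Hw(H)u}\leq(1+b_n)\norm{Lu}^2+(b-b_n)\dprod{u}{Lu}\leq(1+b')\norm{Lu}^2.\]
By Proposition \ref{prop:duality}, the variance bound holds on $M$ with the constant $b'/(1+b')<C(n,T)$.
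\end{proof}

\section{Random Great Circles}\label{sec:sphere}

We return to the setting of \eqref{eq:grupel}, where $M=S^n$ and $T=2\pi$. Here $\gamma(t)=x\cos t+v\sin t$ for a uniform orthonormal pair $(x,v)$. Recall that $\sqrt n(x_1,v_1)$ converges in law, as $n\to\infty$, to a pair $(Z_1,Z_2)$ of independent standard Gaussian variables.

For the upper bound we generate the circle by independent points. This way of generating a random subspace goes back to Raz's lemma \cite{raz,mw}. We then show that it gives the exact dimension free constant for the mean deviation.

\begin{proof}[Proof of Theorem \ref{thm:sphere}(a)]
Let $f=2\cdot1_A-1$, so that $X-1$ is the average of $f$ over the circle. Let $p$ and $q$ be independent uniform points on $S^n$, and let $\Gamma$ be the great circle through them, which is almost surely unique. The orthogonal group acts transitively on the pairs consisting of a great circle and a point on it, and the laws of $(\Gamma,p)$ and $(\Gamma,q)$ are invariant. Hence $\Gamma$ is uniform, and given $\Gamma$ each of the two points is uniform on $\Gamma$. By Jensen's inequality,
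\[\bE|X-1|=\bE\left|\bE\left(\frac{f(p)+f(q)}2\;\middle|\;\Gamma\right)\right|\leq\bP\left(f(p)=f(q)\right)=\frac12.\]
Markov's inequality gives $\bP(|X-1|\geq t)\leq1/(2t)$, and we take $t=2^{-1/2}$.

For the optimality we use the set $A=\{|x_1|\geq\tau_n\}$ of \cite[Remark 3.4]{grupel}, where $\tau_n$ is chosen so that $\mu(A)=1/2$. The sum $\gamma_1(t)^2+\gamma_1(t+\pi/2)^2$ does not depend on $t$. It is at least $2\tau_n^2$ if both points lie in $A$, and less than $2\tau_n^2$ if both lie outside $A$. Hence the function $t\mapsto f(\gamma(t))+f(\gamma(t+\pi/2))$ cannot take both signs, and
\[|X-1|=\frac1{2\pi}\int_0^{2\pi}\frac{|f(\gamma(t))+f(\gamma(t+\pi/2))|}2\,dt.\]
Taking expectations, we get $\bE|X-1|=\bP(f(x)=f(v))$. As $n\to\infty$, the number $\sqrt n\,\tau_n$ tends to the median of $|Z_1|$, so this probability tends to $1/2$.
\end{proof}

\section{Sets of Small Measure}\label{sec:small}

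In this section we examine the factor $1/\mu(A)$ in \eqref{eq:varX}, first on the sphere and then on general manifolds. Let $P_\rho$ be the Poisson operator on $S^n$, which multiplies spherical harmonics of degree $k$ by $\rho^k$. We use Beckner's hypercontractive inequality \cite{beckner},
\[\norm{P_\rho f}_{L^2(\mu)}\leq\norm f_{L^{1+\rho^2}(\mu)},\qquad0\leq\rho\leq1.\]

\begin{proof}[Proof of Theorem \ref{thm:sphere}(b)]
By \cite[Section 2 and Propositions 3.1, 3.2]{grupel}, written for $S^n$, the operator $R_{2\pi}^*R_{2\pi}$ vanishes on spherical harmonics of odd degree, and its eigenvalue in degree $2k$ is
\[\prod_{j=0}^{k-1}\frac{(2j+1)(n+2j-1)}{(2j+2)(n+2j)}\leq\prod_{j=0}^{k-1}\frac{2j+1}{2j+2}=\frac2\pi\int_0^{\pi/2}\cos^{2k}\theta\,d\theta.\]
Expanding $1_A$ in spherical harmonics and applying Beckner's inequality, we obtain
\[a^2\,\bE X^2=\norm{R_{2\pi}1_A}^2\leq\frac2\pi\int_0^{\pi/2}\norm{P_{\sqrt{\cos\theta}}\,1_A}^2d\theta\leq\frac2\pi\int_0^{\pi/2}a^{2/(1+\cos\theta)}d\theta.\]
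Since $2/(1+\cos\theta)=1+\tan^2(\theta/2)\geq1+\theta^2/4$, the last expression is at most
\[\frac{2a}\pi\int_0^\infty e^{-\theta^2\log(1/a)/4}d\theta=\frac{2a}{\sqrt{\pi\log(1/a)}}.\]

For the lower bound, fix $\tau>0$ and let $A=\{|x_1|\geq\tau/\sqrt n\}$. As $n\to\infty$, its measure tends to $a_\tau=\bP(|Z_1|\geq\tau)$, and
\[\bP(X>0)=\bP\left(n(x_1^2+v_1^2)>\tau^2\right)\to e^{-\tau^2/2}.\]
Since $\bE X=1$, the Cauchy--Schwarz inequality gives $\bE X^2\geq1/\bP(X>0)$. Finally, as $\tau\to\infty$ we have $a_\tau\sim\sqrt{2/\pi}\,\tau^{-1}e^{-\tau^2/2}$, and hence
\[e^{\tau^2/2}\sim\frac1{a_\tau\sqrt{\pi\log(1/a_\tau)}}.\qedhere\]
\end{proof}

Under a Ricci bound alone there is no such gain, even in a fixed dimension, because a small set can trap a fixed proportion of the geodesics that start in it. We observe this on a family of metrics constructed by Pan \cite{pan} for a different purpose.

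\begin{prop}
There exist $c>0$, a sequence of $10$-dimensional manifolds $M_j$ with $\ric\geq9$, and sets $A_j\subseteq M_j$ with $0<\mu(A_j)\to0$, such that
\[\bP\left(\gamma(t)\in A_j\text{ for all }t\right)\geq c\,\mu(A_j).\]
In particular, $\var X\geq c/\mu(A_j)-1$ for every $T>0$.
\end{prop}

\begin{proof}
Pan \cite[Section 1]{pan} proved that for every $\lambda>1$ the doubly warped product
\[dr^2+p(r)^2g_{S^8}+q(r)^2g_{S^1},\qquad p(r)=\frac{\sin r}{(1+\lambda^2\sin^2r)^{1/4}},\quad q(r)=\frac{\lambda}{\sqrt{1+\lambda^2\tan^2r}},\]
where $0\leq r\leq\pi/2$, is a smooth metric of positive Ricci curvature on $S^{10}$. A small multiple of this metric has $\ric\geq9$, and the trapping probability does not change under scaling. Define
\[A=\{\lambda\tan r\leq3\},\qquad B=\{\lambda\tan r\leq1\}.\]
The density of $r$ is proportional to $p^8q$. As $\lambda\to\infty$,
\[\lambda^7p(\xi/\lambda)^8q(\xi/\lambda)\to\xi^8(1+\xi^2)^{-5/2}\]
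locally uniformly in $\xi\geq0$, and the limit is not integrable on $[0,\infty)$. Hence $\mu(A)\to0$, while $\mu(B)/\mu(A)$ tends to a positive limit.

Let $e$ be the unit vector field along the circle factor. Since $qe$ is a Killing field, $q(r)\dprod{\gamma'}{e}$ is constant along geodesics. Suppose that $\gamma(0)\in B$ and $|\dprod{\gamma'(0)}{e}|\geq1/2$. Then $q\geq\lambda/\sqrt8$ along the whole geodesic, so $\lambda^2\tan^2r\leq7$ and the geodesic never leaves $A$. The probability of these initial conditions is a positive absolute constant times $\mu(B)$. Letting $\lambda\to\infty$ proves the first claim. The second follows, since $X=1/\mu(A)$ on this event.
\end{proof}

\end{document}
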